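\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\refstepcounter{remark}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcounter{example}
\newenvironment{ex}[1]{\refstepcounter{example}\smallbreak\noindent
  {\bf Example \theexample. #1}}{\hfill$\Box$\smallbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{An Elementary Proof of the KYP Lemma for Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable positive linear system and a quadratic form whose
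coefficients are nonnegative, except possibly those of the squared
inputs. Rantzer's version of the Kalman-Yakubovich-Popov lemma says
that the associated frequency inequality is decided at zero frequency,
and that it can be certified by a diagonal matrix or by a linear
program. The linear program must ask for a positive input vector, and
non-strict inequalities need a controllability assumption. This paper
proves the strict and the non-strict statement together, by writing
down the certificates. Only Gaussian elimination, two linear equations
and a sum of squares identity are used. The proof shows that
controllability can be replaced by the requirement that the static gain
from input to state has no zero row. No weaker requirement works for
all forms in the class. The discrete time lemma follows in the same way.
\end{abstract}

\section{Introduction}
The Kalman-Yakubovich-Popov (KYP) lemma turns an inequality that must
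hold at every frequency into a single inequality for an unknown
symmetric matrix $P$. For stable positive systems, and quadratic forms
with a suitable sign pattern, Rantzer \cite[Theorem~14]{Rantzer12} (see
also \cite{Rantzer16}) proved much more. Only zero frequency matters,
$P$ can be taken diagonal, and the test reduces to linear programming.
Under a controllability assumption this holds also for non-strict
inequalities, so the optimal value of a gain can itself be certified.

The proof in \cite{Rantzer12} obtains $P$ as a Lagrange multiplier. It
relies on the exactness of a semi-definite relaxation \cite{Kim03}, on
strong duality, and on a Slater point built from a destabilizing
feedback and a Lyapunov equation. The linear program is handled by a
separate argument. Here we show that all of this can be replaced by
three steps:
\begin{enumerate}
\item Gaussian elimination, applied to the inequality at zero
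  frequency, gives a positive input vector $u$.
\item The equilibrium $x$ for this input and the equilibrium $p$ of the
  adjoint equation solve the linear program.
\item With $P=\diag(p_i/x_i)$, the matrix in the KYP inequality has
  nonnegative off-diagonal entries and maps the positive vector $(x,u)$
  to a nonpositive one. Hence it is negative semi-definite.
\end{enumerate}
No duality or separation theorem is needed, nor the Perron-Frobenius
theorem, nor the classical KYP lemma. The linear program becomes the
middle link in a single cycle of implications, and controllability is
used only to allow the division by $x_i$.

Diagonal solutions for strict $H_\infty$ bounds are due to Tanaka and
Langbort \cite{Tanaka11}. Another proof, based on duality, was given in
\cite{Ebihara14}, and discrete time was treated in \cite{Najson13}. The
idea of forming $P$ from vector certificates is not new. For the
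Lyapunov inequality, the quotient formula and its verification on a
positive vector appear in \cite[Proposition~1]{Rantzer12}, and step 3
carries that calculation over to the KYP inequality. The closest later
work is by Shen and Lam \cite{Shen17} on the bounded real lemma and by
Lu et al.\ \cite{Lu24} on the KYP lemma. They consider symmetric cones
and obtain $P$ from solutions of conic inequalities through the
quadratic representation of a Jordan algebra, which is diagonal for the
orthant. Our description of these two papers relies on the account in
\cite{Vladu24}, and to our knowledge they concern strict inequalities.
The contribution here is a self-contained direct proof of the whole
theorem, including the non-strict case, together with the exact
assumption that this case requires.

After the notation in section~\ref{sec:notation},
section~\ref{sec:metzler} proves the one auxiliary result that is
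needed. Section~\ref{sec:KYP} contains the theorem and its proof.
Section~\ref{sec:sharp} shows that the weakened assumption is
necessary, and section~\ref{sec:discrete} treats discrete time.

\section{Notation}
\label{sec:notation}
The signs $\ge$ and $>$ compare vectors and matrices entry by entry,
while $\succeq$ and $\succ$ refer to definiteness of Hermitian
matrices. We write $(x,u)$ for the column obtained by stacking $x$ and
$u$, $e_i$ for the $i$th unit vector and $\one$ for a vector of ones. A
square matrix is \emph{Metzler} if it has no negative entry outside the
diagonal. It is \emph{Hurwitz} if its spectrum lies in the open left
half plane and \emph{Schur} if its spectrum lies in the open unit disc.
Throughout, $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. A real
symmetric matrix
\begin{align*}
  Q=\begin{bmatrix}Q_{11}&Q_{12}\\Q_{12}^T&Q_{22}\end{bmatrix}
\end{align*}
with diagonal blocks of size $n$ and $m$ is called \emph{admissible} if
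$Q_{11}\ge0$, $Q_{12}\ge0$ and $Q_{22}$ is Metzler. This is the sign
pattern assumed in \cite{Rantzer12}.

\section{Symmetric Metzler Matrices}
\label{sec:metzler}
The following fact is classical in the theory of M-matrices
\cite[Chapter~6]{Berman94}. A proof is included, so that no part of the
work is left to a reference.

\begin{prp}
\label{prp:metzler}
For a symmetric Metzler matrix $S$, these two statements are equivalent:
\begin{description}
\item[(\theprp.1)] $S\preceq0$.
\item[(\theprp.2)] $Sv\le0$ for some vector $v>0$.
\end{description}
Likewise, $S\prec0$ if and only if $Sv<0$ for some $v>0$.
\end{prp}

\begin{pf}
For $v>0$ and real $y$, expanding the squares verifies that
\begin{align}
  y^TSy=\sum_i\frac{(Sv)_i}{v_i}\,y_i^2
  -\sum_{i<j}S_{ij}v_iv_j\Big(\frac{y_i}{v_i}-\frac{y_j}{v_j}\Big)^2.
\label{eqn:sos}
\end{align}
Thus $Sv\le0$ implies $S\preceq0$, and $Sv<0$ implies $S\prec0$.

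Conversely, let $S\preceq0$ and use induction on the dimension. In
dimension one, take $v=1$. In higher dimension, write
\begin{align*}
  S=\begin{bmatrix}S'&b\\b^T&-c\end{bmatrix}
\end{align*}
with a vector $b\ge0$ and a scalar $c\ge0$. If $b=0$, take $v=(v',1)$,
where $v'$ is the vector for $S'$. If $b\ne0$, then $S\preceq0$ forces
$c>0$. The Schur complement $S'+bb^T/c$ is Metzler and negative
semi-definite, so it has a vector $v'$. Then $v=(v',b^Tv'/c)$ is
positive and $Sv=((S'+bb^T/c)v',0)\le0$.

If $S\prec0$, apply this to $S+\delta I$ with a small $\delta>0$ to get
$Sv\le-\delta v<0$.
\end{pf}

\section{The KYP Lemma by Direct Construction}
\label{sec:KYP}
For Hurwitz $A$ and diagonal $P$, put
\begin{align*}
  T(s)&=\begin{bmatrix}(sI-A)^{-1}B\\I\end{bmatrix},\qquad
  M=T(0)^TQT(0),\\
  N&=Q+\begin{bmatrix}A^TP+PA&PB\\B^TP&0\end{bmatrix}.
\end{align*}
At $\omega=\infty$, the upper block of $T(i\omega)$ is taken to be zero.

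\begin{thm}
\label{thm:KYP}
Let $A$ be Metzler and Hurwitz, $B\ge0$ and $Q$ admissible. Assume that
$(-A,B)$ is stabilizable or, more generally, that $A^{-1}B$ has no zero
row. Then these four statements are equivalent:
\begin{description}
\item[(\theprp.1)] $T(i\omega)^*QT(i\omega)\preceq0$ for all
  $\omega\in[0,\infty]$.
\item[(\theprp.2)] $M\preceq0$.
\item[(\theprp.3)] $N\preceq0$ for some diagonal $P\succeq0$.
\item[(\theprp.4)] Some $x\ge0$, $p\ge0$ and $u>0$ satisfy
  \begin{align}
    Ax+Bu\le0,\quad
    Q\begin{bmatrix}x\\u\end{bmatrix}
    +\begin{bmatrix}A^T\\B^T\end{bmatrix}p\le0.
  \label{eqn:LP}
  \end{align}
\end{description}
If every inequality in the four statements is made strict, they are
equivalent without the assumption on $(-A,B)$ or $A^{-1}B$. In both
versions, each solution of (\theprp.4) has $x>0$, and
\begin{align}
  P=\diag(p_1/x_1,\ldots,p_n/x_n)
\label{eqn:P}
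\end{align}
solves (\theprp.3).
\end{thm}

\begin{rmk}
\label{rmk:u}
In \cite{Rantzer12}, the fourth statement is printed with $u\ge0$. In
the non-strict case this must be read as $u>0$, since otherwise
$x=p=0$, $u=0$ is always a solution. In the strict case there is no
difference. Indeed, let $x,u,p\ge0$. If an entry of $x$, $u$ or $p$ is
zero, then the row of (\ref{eqn:LP}) in which it multiplies a diagonal
entry of $A$, $Q_{22}$ or $A^T$, respectively, is a sum of nonnegative
terms. That row cannot be negative.
\end{rmk}

\begin{pf*}{Proof of Theorem~\ref{thm:KYP}.}
For large $c$ we have $A+cI\ge0$, so $e^{At}=e^{-ct}e^{(A+cI)t}\ge0$
for $t\ge0$ and
\begin{align}
  -A^{-1}=\int_0^\infty e^{At}\,dt\ge0.
\label{eqn:inv}
\end{align}
All eigenvalues of $-A$ are unstable, so stabilizability of $(-A,B)$
means controllability of $(A,B)$. It implies that no row of
$e^{At}B\ge0$ vanishes for all $t\ge0$, and hence that $A^{-1}B$ has no
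zero row. Only this last property will be used.

\smallbreak
(\ref{thm:KYP}.3) $\Rightarrow$ (\ref{thm:KYP}.1).
Let $(\xi,w)=T(i\omega)w$ with $w\in\mathbb{C}^m$. Either
$A\xi+Bw=i\omega\xi$, or $\omega=\infty$ and $\xi=0$. In both cases
$\re\,\xi^*P(A\xi+Bw)=0$. Therefore
\begin{align*}
  T(i\omega)^*QT(i\omega)=T(i\omega)^*NT(i\omega)\preceq0.
\end{align*}
Strictness is preserved, as $T(i\omega)$ has full column rank.

\smallbreak
(\ref{thm:KYP}.1) $\Rightarrow$ (\ref{thm:KYP}.2). Take $\omega=0$.

\smallbreak
(\ref{thm:KYP}.2) $\Rightarrow$ (\ref{thm:KYP}.4).
With $G=-A^{-1}B\ge0$, the matrix
\begin{align*}
  M=G^TQ_{11}G+G^TQ_{12}+Q_{12}^TG+Q_{22}
\end{align*}
is Metzler. Proposition~\ref{prp:metzler} gives $u>0$ with $Mu\le0$.
For $\epsilon\ge0$, define
\begin{align}
  \begin{aligned}
  x&=-A^{-1}(Bu+\epsilon\one),\\
  p&=-A^{-T}(Q_{11}x+Q_{12}u+\epsilon\one).
  \end{aligned}
\label{eqn:xp}
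\end{align}
Both vectors are nonnegative by (\ref{eqn:inv}), and substitution gives
\begin{align*}
  Ax+Bu&=-\epsilon\one,\\
  Q_{11}x+Q_{12}u+A^Tp&=-\epsilon\one,\\
  Q_{12}^Tx+Q_{22}u+B^Tp&=Mu+O(\epsilon).
\end{align*}
In the non-strict case, take $\epsilon=0$. In the strict case, choose
$u$ with $Mu<0$ and take $\epsilon>0$ small. Then also $x,p>0$, because
the invertible matrix $-A^{-1}\ge0$ has no zero row or column.

\smallbreak
(\ref{thm:KYP}.4) $\Rightarrow$ (\ref{thm:KYP}.3).
In the strict case $x>0$ is given. In the non-strict case, multiply
$Ax+Bu\le0$ by $-A^{-1}$ to get $x\ge Gu$, which is positive since $G$
has no zero row. So (\ref{eqn:P}) defines $P\succeq0$ with $Px=p$. The
symmetric matrix $N$ is Metzler, and
\begin{align*}
  N\begin{bmatrix}x\\u\end{bmatrix}
  =Q\begin{bmatrix}x\\u\end{bmatrix}
  +\begin{bmatrix}A^T\\B^T\end{bmatrix}p
  +\begin{bmatrix}P(Ax+Bu)\\0\end{bmatrix}\le0.
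\end{align*}
As $(x,u)>0$, Proposition~\ref{prp:metzler} gives $N\preceq0$. In the
strict case $P\succ0$ and the displayed inequality is strict, so
$N\prec0$.
\end{pf*}

\begin{rmk}
In the non-strict case the proof computes $P$ from $A$, $B$ and $Q$ in
$O((n+m)^3)$ arithmetic operations, so rational data give a rational
$P$. Moreover, (\ref{eqn:sos}) with $S=N$ and $v=(x,u)$ splits the
quadratic form of $N$ into a nonpositive diagonal part and one
nonpositive term for each nonzero entry above the diagonal. This is an
explicit decomposition of the kind obtained by duality in
\cite[Theorem~12]{Rantzer12}.
\end{rmk}

\begin{ex}{Two buffers with a common source.}
Consider
\begin{align*}
  \dot\xi_1=-\xi_1+w,\qquad\dot\xi_2=-\xi_2+w
\end{align*}
and let $Q$ represent the form $(\xi_1+2\xi_2)^2-9w^2$. The system is
not controllable, but $G=(1,1)$ has no zero row. Here $M=0$, so we take
$u=1$ and $\epsilon=0$. Then $x=(1,1)$, $p=(3,6)$ and $P=\diag(3,6)$.
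The identity (\ref{eqn:sos}) becomes
\begin{align*}
  &\frac{d}{dt}(3\xi_1^2+6\xi_2^2)+(\xi_1+2\xi_2)^2-9w^2\\
  &\quad=-2(\xi_1-\xi_2)^2-3(\xi_1-w)^2-6(\xi_2-w)^2.
\end{align*}
This certifies that the $L_2$-gain from $w$ to $\xi_1+2\xi_2$ is at
most $3$, which is the exact value.
\end{ex}

\section{Necessity of the Assumption}
\label{sec:sharp}
A zero row of $A^{-1}B$ corresponds to a state that no input can
influence. Positive systems without such states are known as
\emph{excitable} \cite{Farina00}. The next result shows that this is
precisely the class for which the non-strict theorem holds for every
admissible $Q$. It also shows that formula (\ref{eqn:P}) is forced when
$M$ has a positive null vector.

\begin{prp}
\label{prp:sharp}
Let $A$ be Metzler and Hurwitz and let $B\ge0$.
\begin{description}
\item[(\theprp.1)] Suppose that $Q$ is admissible and $Mu=0$. Define
  $x,p$ by (\ref{eqn:xp}) with $\epsilon=0$. Then every diagonal $P$
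  with $N\preceq0$ satisfies $Px=p$.
\item[(\theprp.2)] If $A^{-1}B$ has a zero row, then there is an
  admissible $Q$ for which (\ref{thm:KYP}.2) holds and
  (\ref{thm:KYP}.3) fails.
\end{description}
\end{prp}

\begin{pf}
The vector $z=(x,u)=T(0)u$ satisfies $z^TNz=u^TMu=0$. Together with
$N\preceq0$, this gives $Nz=0$. The first $n$ rows read
$Q_{11}x+Q_{12}u+A^TPx=0$, so $Px=p$.

Now let row $i$ of $A^{-1}B$ be zero and put
$Q=e_ie_{n+1}^T+e_{n+1}e_i^T$. Then $M=0$. For $u=\one$ we get $x_i=0$,
while
\begin{align*}
  p_i=(-A^{-1})_{ii}=\int_0^\infty(e^{At})_{ii}\,dt>0.
\end{align*}
Hence no diagonal $P$ satisfies $Px=p$.
\end{pf}

The counterexample given in \cite{Rantzer12} is the case $A=-1$, $B=0$
of this construction.

\section{Discrete Time}
\label{sec:discrete}
The same certificates prove the discrete time result
\cite[Theorem~15]{Rantzer12}, with $u>0$ as in Remark~\ref{rmk:u}. That
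theorem assumes $(A,B)$ to be anti-stabilizable, which for Schur $A$
means controllable. Then $(A-I,B)$ is controllable too, so
$(I-A)^{-1}B$ has no zero row, by the first paragraph of the proof of
Theorem~\ref{thm:KYP}.

\begin{thm}
\label{thm:discrete}
Let $A\ge0$ be Schur, $B\ge0$ and $Q$ admissible. Assume that
$(I-A)^{-1}B$ has no zero row. Then these four statements are
equivalent:
\begin{description}
\item[(\theprp.1)] $T(e^{i\omega})^*QT(e^{i\omega})\preceq0$ for all
  $\omega\ge0$.
\item[(\theprp.2)] $T(1)^TQT(1)\preceq0$.
\item[(\theprp.3)] For some diagonal $P\succeq0$,
  \begin{align*}
    N_d:=Q+\begin{bmatrix}A^TPA-P&A^TPB\\B^TPA&B^TPB\end{bmatrix}
    \preceq0.
  \end{align*}
\item[(\theprp.4)] Some $x\ge0$, $p\ge0$ and $u>0$ satisfy
  \begin{align*}
    Ax+Bu\le x,\quad
    Q\begin{bmatrix}x\\u\end{bmatrix}
    +\begin{bmatrix}A^T-I\\B^T\end{bmatrix}p\le0.
  \end{align*}
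\end{description}
Here $T(s)$ is given by the same formula as before. The strict versions
are equivalent without the assumption on $(I-A)^{-1}B$.
\end{thm}

\begin{pf}
Statements (\ref{thm:discrete}.2) and (\ref{thm:discrete}.4) are
(\ref{thm:KYP}.2) and (\ref{thm:KYP}.4) for the Metzler and Hurwitz
matrix $A-I$. Hence they are equivalent, and every solution has $x>0$.
With $P$ from (\ref{eqn:P}), the matrix $N_d$ is Metzler and
$P(Ax+Bu)\le Px=p$. Since $A,B\ge0$,
\begin{align*}
  N_d\begin{bmatrix}x\\u\end{bmatrix}
  \le Q\begin{bmatrix}x\\u\end{bmatrix}
  +\begin{bmatrix}A^T-I\\B^T\end{bmatrix}p\le0,
\end{align*}
and Proposition~\ref{prp:metzler} gives (\ref{thm:discrete}.3). For
$(\xi,w)=T(e^{i\omega})w$ we have $A\xi+Bw=e^{i\omega}\xi$, so the
Hermitian forms of $N_d$ and $Q$ agree on this vector. Thus
(\ref{thm:discrete}.3) implies (\ref{thm:discrete}.1), which contains
(\ref{thm:discrete}.2). Each step preserves strictness.
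\end{pf}

\section{Conclusions}
For stable positive systems and admissible $Q$, the diagonal matrix in
the KYP lemma can be taken as the entrywise quotient of an adjoint
equilibrium and a state equilibrium. This observation replaces the
duality argument by a direct verification. It also identifies
excitability, rather than controllability, as the assumption behind the
non-strict case.

Two questions have not been addressed here:
\begin{itemize}
\item Does the non-strict construction extend to the symmetric cones
  considered in \cite{Shen17,Lu24}?
\item For sparse data, can the elimination step be replaced by a local
  computation that still gives exact non-strict certificates?
\end{itemize}

\end{document}
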